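# Hard to Check: The Cycle Condition for Learning from Refresh Feedback Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that refreshes copies of changing sources can learn the change rates from its own visits. The learner UCB-WIRS has bounded excess cost over the known-rate Whittle index scheduler under three conditions: the rates lie on its grid, a capacity margin holds, and all recurrent cycles of that scheduler have the same mean cost. We study how far the third condition can be relaxed, keeping the first two and allowing one refresh per slot. It cannot be dropped. With three sources, the index scheduler can be optimal while the learner has linear expected excess. Deciding the condition is PSPACE-complete for instances with polynomially bounded ages. Moreover, unless P = PSPACE, no sufficient condition for bounded excess that is checkable in polynomial time covers every instance with a common cycle mean. The proof makes the scheduler evaluate a quantified Boolean formula from arbitrary initial ages. The answer determines whether it erases a learning error or pays for that error forever.

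## 1 Introduction

An agent that keeps copies of prices, stock levels, and documents will refresh some of them at the wrong times while it learns how often they change. Once the rates are known, these mistakes stop. Their effect can remain, because the ages they leave behind determine which periodic schedule the agent settles into.

Anonymous (2027) studies this problem for Whittle-Index Refresh Scheduling (WIRS) and its optimistic learner UCB-WIRS. For on-grid rates, that paper proves bounded excess under two conditions that it describes as checkable. A capacity margin ensures that every rate is learned. A common cycle mean ensures that the ages left by learning do not matter. The margin is a short inequality, but the cycle condition concerns a graph of exponential size.

One might hope that the cycle condition follows from the margin, or that a simple structural condition subsumes it. Each source is only an age counter with two parameters, and its index is explicit and increasing. We show that the first hope fails, and that the second fails unless P = PSPACE.

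Our three contributions concern one refresh per slot, on-grid rates, and instances that satisfy the margin.

- With three sources and two grid points, known-rate WIRS can be optimal while UCB-WIRS has expected long-run excess at least $0.003$ per slot (Section 3).
- The cycle condition is PSPACE-complete for instances whose age bound is at most $N^2$, where $N$ is the number of sources. Deciding whether UCB-WIRS has bounded excess is PSPACE-hard under Turing reductions (Section 4).
- We construct a fixed-priority scheduler that assembles a prescribed circuit with memory from every initial state (Section 5). Controlling one trajectory would not suffice, since the cycle condition concerns all of them.

## 2 Budgeted refresh and its cost certificate

**Sources and costs.** We use the model of Anonymous (2027) with budget $B=1$. Source $i$ has weight $g_i>0$ and changes independently in each slot with probability $p_i=1-q_i$. Its age $h$ counts the slots since its last visit. An unvisited source has expected cost $g_i(1-q_i^h)$. A visited source costs nothing in that slot and reveals whether it had changed. Parameters are rational and written in binary.

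**Schedulers.** The index of source $i$ under rate $p=1-q$ is

$$W_i(h;p)=\frac{g_i}{p}\big[1-(1+ph)q^h\big],\qquad W_i(h+1;p)-W_i(h;p)=g_ip(h+1)q^h. \tag{1}$$

It is at most $g_ih$ and increases to the ceiling $g_i/p$. WIRS visits the source with the largest positive $W_i(h_i;p_i)$, with ties going to the smallest ID.

UCB-WIRS instead maximizes each index over a set $\mathcal C_i(t)$ of plausible rates. This set contains the points of a finite grid $\mathcal G$ whose log-likelihood is within $\alpha\log\max\{t,2\}$ of the largest. We fix $\alpha>1$. Let $R_T$ be the expected cost of UCB-WIRS over $T$ slots minus that of WIRS, both starting with all ages zero.

**Capacity margin.** Let $\tau_j(c)$ be the least $h\ge1$ with $\max_{p\in\mathcal G}W_j(h;p)\ge c$. An instance is *certified* if all true rates lie in $\mathcal G$ and every source $i$ has a level $c_i>0$ and an age $H_i$ with

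$$W_i(H_i;p_i)>c_i,\qquad \Lambda_i=\sum_{j\ne i}\frac1{\tau_j(c_i)}<1 .$$

Its *age bound* is $\max_i\big(H_i+\lceil (N-1)/(1-\Lambda_i)\rceil+1\big)$.

**Cycle condition.** WIRS is a deterministic map on age vectors. An instance has a *common cycle mean* if all recurrent cycles of this map have the same average cost.

We use three results of Anonymous (2027).

- **(F1)** Suppose a schedule uses every slot and visits each source at a fixed interval $h_i$, with $W_i(h_i-1;p_i)\le\nu\le W_i(h_i;p_i)$ for one price $\nu$. Then no schedule has a smaller lower limit of average cost (Theorems 1–3 and Appendix A.4 there).
- **(F2)** In a certified instance, ages on recurrent cycles are at most the age bound. Almost surely, $\mathcal C_i(t)=\{p_i\}$ for all $i$ and all large $t$ (Theorem 10 and Appendix E.2).
- **(F3)** A certified instance with a common cycle mean has $\sup_T|R_T|<\infty$ (Theorems 6 and 11).

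## 3 The cycle condition cannot be dropped

**Theorem 1 (Linear excess with three sources).** *Let $g=(1,\frac45,\frac{13}{16})$, $p=(\frac9{10},\frac14,\frac9{10})$, and $\mathcal G=\{\frac14,\frac9{10}\}$. This instance is certified, and WIRS started from zero ages attains the optimal average cost. For every $\alpha>1$, UCB-WIRS satisfies $\liminf_T R_T/T\ge0.003$.*

*Proof sketch.* Sources 2 and 3 first compete in slot 4. WIRS chooses source 2 and enters the cycle $(2,1,3,1)$. Optimism chooses source 3 and enters $(3,2,1,1)$, which skips source 1 twice in a row. This cycle persists after the rates are learned. Appendix A gives the details. □

## 4 The complexity of certifying bounded cost

Theorem 1 shows that some additional condition is needed. The next result limits which conditions are available.

**Theorem 2 (Bounded versus linear excess).** *Fix $\alpha>1$. A polynomial-time algorithm maps each quantified Boolean formula $\Phi$ to four certified instances. Each has $B=1$, total weight below 3, and age bound at most $N^2$.*

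1. *If $\Phi$ is true, all four have a common cycle mean, and hence $\sup_T|R_T|<\infty$.*
2. *If $\Phi$ is false, each has two cycles whose means differ by at least $2N^{-2}$, and at least one has $\lim_T R_T/T\ge N^{-2}$.*

*Proof sketch.* Two frequently visited sources leave every third slot open. The others compete for these slots in a fixed priority order and implement the system of Section 5. That system stores one bit, whose value affects the cost, and erases the bit exactly when $\Phi$ is true.

One additional grid point lies very close to a true rate. It stays plausible long after all other false rates are excluded, and during that time optimism writes to the bit. The four instances cover both choices of the written value and both choices of the costly value. Appendices C and D give the proof. □

**Corollary 1 (Limits of checkable conditions).** *Consider certified instances with $B=1$ and age bound at most $N^2$.*

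1. *Deciding whether an instance has a common cycle mean is PSPACE-complete.*
2. *Deciding whether $\sup_T|R_T|<\infty$ is PSPACE-hard under polynomial-time Turing reductions.*
3. *Suppose a test accepts every instance with a common cycle mean and accepts only instances with $\limsup_T R_T/T\le0$. If it runs in polynomial time, then $\mathrm P=\mathrm{PSPACE}$. If it runs in nondeterministic polynomial time, then $\mathrm{NP}=\mathrm{PSPACE}$.*

Thus weakening the conclusion of (F3) from bounded to sublinear excess does not make a general certificate tractable.

## 5 Computing from arbitrary ages

**Cooldown systems.** A *cooldown system* is a priority list of tasks. A task with cooldown $d$ is *ready* when at least $d$ steps have passed since it was served. Each step serves the first ready task, if there is one, and is then called *busy*. A *flexible* task may also be declared ready at age $d-1$, in which case it is *hurried*. Hurrying will model optimism.

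A *group* consists of consecutive non-flexible tasks with equal cooldowns, or of one flexible task. Ready tasks stay ready, so the choice among the ready members of a group does not affect the steps that the group uses. The first task is served periodically. Its cooldown $L$ divides time into *frames*, indexed by $f$.

**Proposition 1 (A circuit that assembles itself).** *Let $n$ exceed a suitable polynomial in the size of $\Phi$. In time polynomial in $n$, one can build cooldown systems $\mathcal S_0$ and $\mathcal S_1$ that agree up to and including a designated memory task. Two flexible tasks, numbered 0 and 1, precede it.*

*Each system has $M\ge n^7$ tasks in at most $4n$ groups. Its cooldowns lie in $[n^7,n^6M]$, their reciprocals sum to at most $5/n^2$, and $L\le2n^3M$.*

*From any initial ages, after at most $n^{3n}$ frames, the position of the memory task defines a bit $u_f$ with the following properties.*

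1. *If no task is hurried, then $u_f$ is constant, and its value determines the schedule up to a time shift. If $\Phi$ is true, this value is 0.*
2. *Let $\Phi$ be false and let only flexible task $j$ be hurried. Then $u_f\in\{u_{f-1},j\}$. If task $j$ is hurried at every opportunity in frame $f$, then $u_f=j$.*
3. *Let $\Phi$ be false and let no task be hurried. In $\mathcal S_s$, the long-run fraction of busy steps is larger by at least $1/(nL)$ when $u\ne s$ than when $u=s$.*

*Proof sketch.* A task whose cooldown is slightly below $L$ drifts backward through the frame until a long busy interval stops it. Such tasks accumulate into a *wall* at the start of each frame. The wall outlasts the short cooldowns, so tasks with short cooldowns leave it at prescribed positions, whatever their past.

Collisions among these tasks implement gates, and a drifting task with two resting places implements a latch. Tasks with prime periods supply a counter of exponential length, which the circuit uses to evaluate $\Phi$ repeatedly. Appendix B gives the construction. □

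## 6 Related work

**Refresh indices and learning.** The index (1) is the Whittle index (Whittle, 1988) of a crawling problem (Avrachenkov & Borkar, 2018). Tripathi & Modiano (2024) prove that the age-based index policy is optimal for two sources with reliable channels and give a suboptimal example with four. Upadhyay et al. (2020) obtain $O(\sqrt T)$ regret against randomized crawl schedules.

The closest work is Anonymous (2027), which observes that unequal cycle means could make a learning error permanent. It gives no example or complexity bound. Appendix D adapts its capacity count and its affinity argument.

**Complexity of scheduling.** Optimal control of general restless bandits is PSPACE-hard (Papadimitriou & Tsitsiklis, 1999). Pinwheel scheduling is NP-hard (Kleinberg & Mishra, 2026) and in fact PSPACE-complete (Fotakis et al., 2026). These results ask whether a good schedule exists. Here the policy is fixed, and the questions concern all of its cycles and the behavior of its learner.

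**Borrowed ideas.** Cooldown systems are the greedy schedules of blocking bandits (Basu et al., 2019). Fearnley & Savani (2015) prove PSPACE-completeness for the behavior of another fixed algorithm, the simplex method. Recovery from arbitrary states is self-stabilization (Dijkstra, 1974). Stockmeyer & Meyer (1973) prove that quantified Boolean formulas are PSPACE-complete and also encode assignments by residues modulo primes.

## 7 Scope and limitations

**Size and precision.** The hard instances are large, and their index comparisons use exponentially small differences, represented with polynomially many bits. Their cost gap is inverse polynomial. We do not prove hardness with a constant gap, and our results do not describe typical instances.

**Scope of the learning results.** The statements about $R_T$ concern UCB-WIRS. They do not exclude a different learner that deliberately steers toward a chosen cycle. We do not claim that deciding bounded excess belongs to PSPACE.

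## 8 Conclusion

For on-grid rates, a capacity margin lets UCB-WIRS identify every source, yet its excess cost can still be linear. A common cycle mean excludes this outcome. Unless P = PSPACE, neither that condition nor any weaker sufficient condition can be checked in polynomial time.

## A Proof of Theorem 1

At unit weight, (1) takes the following values.

| Age | 1 | 2 | 3 | 4 | Ceiling |
|---|---|---|---|---|---|
| $p=0.9$ | 0.9 | 1.08 | 1.107 | 1.1106 | $10/9$ |
| $p=0.25$ | 0.25 | 0.625 | 1.046875 | 1.46875 | 4 |

Whenever the true rates are plausible, the following statements hold.

- Source 1 has index $0.9$, $1.08$, and $1.107$ at ages 1, 2, and 3.
- Sources 2 and 3 have index below $0.9$ at ages up to 3.
- Source 2 has index $1.175$ at age 4.
- The true index of source 3 lies in $(0.902,0.903)$ from age 4 on. At age 4, the rate $1/4$ raises it above $1.19$.

The level $0.901$ gives $\tau=(2,4,4)$, so $\Lambda_i\le3/4$ and the instance is certified.

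WIRS visits source 1 in slots 1–3 and then repeats $(2,1,3,1)$. By (F1) with $\nu=0.9$, this cycle is optimal.

For each source, the likelihood ratio of the false rate to the true rate is a nonnegative martingale with mean one. Let $E$ be the event that the three ratios never exceed $2$, $6$, and $5$, respectively. Ville's inequality gives
$$\mathbb P(E)\ge1-\tfrac12-\tfrac16-\tfrac15=\tfrac2{15}.$$

On $E$, induction on time shows that the true rates stay plausible and that the learner visits source 1 in slots 1–3 and then repeats $(3,2,1,1)$. Indeed, along this schedule the first observations enter the three likelihoods at times $2$, $6$, and $5$. From those times on, $t^\alpha$ exceeds the respective bounds. In slot 4, source 3 has no observations and wins with the rate $1/4$. Every other decision follows from the list above.

Both cycles visit sources 2 and 3 every four slots. Source 1 costs $0.9+0.99$ per period in the learner's cycle and $0.9+0.9$ in the optimal one. No path has a long-run cost below the optimum, so Fatou's lemma gives $\liminf_T R_T/T\ge\frac2{15}\cdot\frac{0.09}4=0.003$. ∎

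## B Proof of Proposition 1

Write $\Phi=Q_k\beta_k\cdots Q_1\beta_1\,\phi(\beta)$ with $k\ge2$. Let $\pi_1=2,\dots,\pi_k\le k^2$ be the first $k$ primes, with product $\Pi\ge2^k$.

### B.1 A circuit that forgets its initial state

Suppose $v_f\in\{0,\dots,\Pi-1\}$ increases by one modulo $\Pi$ in each frame. The circuit's inputs are the constant 0 and the bits "exactly $r$ of $\pi_i,\dots,\pi_k$ divide $v_f$", for all $i$ and $r$.

The circuit is acyclic and consists of two-input NOR gates and latches. A latch with inputs $x,y$ has a state $u$ satisfying

$$u_f=\begin{cases}u_{f-1},&x_f=1,\\ \neg y_f,&x_f=0,\end{cases}\qquad\text{and outputs } x_f\wedge u_f. \tag{2}$$

Gates recover the state as $(x_f\wedge u_f)\vee(\neg x_f\wedge\neg y_f)$. We therefore speak of latches that hold or load a value.

**Counter.** The inputs determine which primes divide $v_f$, and in particular its parity. Two latches that load a signal in even and odd frames, respectively, provide its value from the previous frame. Delaying the bit "$\pi_i$ divides $v_f$" up to $\pi_i-1$ times gives $v_f\bmod\pi_i$. Chinese remaindering then gives $v_f$ in binary with a circuit of polynomial size. Let $\beta_1,\dots,\beta_k$ be its lowest bits.

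**Evaluator.** Put $F_0=\phi(\beta)$. For $j=1,\dots,k$, a latch $U_j$ loads $F_{j-1}$ when $\beta_j=0$. Put $F_j=U_j\vee F_{j-1}$ if $Q_j=\exists$, and $F_j=U_j\wedge F_{j-1}$ otherwise.

When $v_f<2^k$ and $\beta_1=\dots=\beta_j=1$, the latch $U_j$ was last loaded $2^{j-1}$ frames earlier, when only $\beta_j$ was different. By induction on $j$, in these frames $F_j$ equals $Q_j\beta_j\cdots Q_1\beta_1\phi$ at the current values of the remaining bits. A latch $U$ loads $F_k$ when $v_f=2^k-1$.

The counter is correct after polynomially many frames, and all $U_j$ load when $v_f=0$. After $2\Pi$ further frames, every latch so far is therefore a function of $v_f$, and $U$ is the truth value of $\Phi$.

**Memory.** Two *sensors*, implemented below by the flexible tasks, may fire in any frame. The memory latch holds when $U=0$ and neither sensor fires. Otherwise it loads the bit "sensor 1 fires". Its state is the bit $u_f$ of the proposition.

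The next-to-last gate has inputs $(u,u)$. The last gate has inputs $(z,z)$, where $z=u$ in $\mathcal S_0$ and $z=\neg u$ in $\mathcal S_1$.

### B.2 Tasks and their positions

Arrange the circuit in blocks $1,\dots,I$ in topological order. The first $k$ blocks supply the inputs, and every other block is one gate or latch. Put $\ell=5k+1$, take $n\ge(\ell+2)I$ large, and set

$$m=n^3,\quad Z=5mn^3,\quad \lambda_i=i+Zi^2+Z^2i^3,\quad C=10mn,\quad D=10mC\lambda_I,$$
$$L=mD+C\lambda_I+1,\qquad \sigma=6n,\qquad b_i=3\ell i .$$

A *position* is an offset from the start of a frame. The *site* $\langle a,\lambda\rangle$ is the position $aD+C\lambda$, and $a$ is its *column*.

**Special tasks.** There are at most $n$ special tasks, of three kinds. Each has *marks*, which are its intended positions.

- Block $i$ has a *lane* with cooldown $D$ and marks $\langle a,\lambda_i\rangle$ for $a\ge b_i$.
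- A latch block $i$ has a *latch task* with cooldown $L-4k$ and the single mark $\langle b_i,\lambda_i\rangle$.
- A gate block $i$ has *wires* $j=1,2$, and a latch block $i$ has wires $j=1,\dots,\ell$.

Wire $j$ is assigned an earlier block $i'$ and an integer $o$ with $|o|\le n$. Its read and target marks are

$$P=\langle b_i-j,\lambda_{i'}\rangle+o,\qquad 
Q=\begin{cases}\langle b_i+j,\lambda_i\rangle+j-1&\text{in a gate},\\ \langle b_i,\lambda_i\rangle+j-1&\text{in a latch}.\end{cases}$$

It has cooldown $Q-P\in[D,(\ell+1)D]$ and marks $P+t(Q-P)$ for integers $t\ge-1$.

Mark $t$ *belongs to* the site with $\lambda=(1-t)\lambda_{i'}+t\lambda_i$. Its column is $b_i+j(2t-1)$ in a gate and $b_i+j(t-1)$ in a latch. In columns up to $m$ we have $t\le m$, so the mark is within $2mn$ of its site.

**Lemma 1 (No accidental meetings).** *In columns up to $m$, marks of different tasks share a site only in three cases: a wire and the lane it reads, a gate lane and one of its target marks, or all special tasks of a latch block at $\langle b_i,\lambda_i\rangle$.*

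*Proof.* All relevant values satisfy $|C\lambda|\le D/5$, so equal sites have equal columns and equal $\lambda$. Each $\lambda$ is an integer combination of at most two of the $\lambda_i$. Its coefficients sum to 1 and have absolute sum at most $2m$.

Let $(a_i)$ be the difference of two such coefficient vectors, and put $\mu_r=\sum_i a_ii^r$. Then $\mu_0=0$ and $|\mu_r|<Z$ for $r\le3$. If $\mu_1+Z\mu_2+Z^2\mu_3=0$, all four moments vanish. At most four $a_i$ are nonzero, so the Vandermonde determinant forces $a=0$.

A wire mark with $t\notin\{0,1\}$ thus determines $i'$, $i$, and $t$, and its column determines $j$. Marks with $t\in\{0,1\}$ lie on lanes. The read columns $b_i-j$ are distinct for different wires and avoid all target columns and all $b_i$. This leaves the three listed cases. □

The last lane has the mark $L-1$. By Lemma 1, every other mark is at least $8mn$ away from it.

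**Priority list.** The list starts with one task of cooldown $L$ and $\sigma-1$ tasks of cooldown $L-1$. The special tasks follow in order of their first marks, with each latch task immediately before its lane. Immediately after lane $i\le k$, insert *clock* $i$, with cooldown $\pi_iL-\sigma$.

Before each special task other than the lane of a latch, insert *padding* tasks of cooldown $L-\sigma$. The initial $\sigma$ tasks and the padding tasks are *wall tasks*. If the special task has first mark $e$, choose the amount of padding so that

$$\#\{\text{preceding wall tasks}\}+\#\{\text{marks below } e\text{ of preceding special tasks}\}=e. \tag{3}$$

The required amount is nonnegative, since sites are at least $C$ apart and have at most $n$ marks each.

There are between $D$ and $4nD$ tasks, in at most $4n$ groups. Lanes and wires have cooldown at least $D\ge n^7$, and all other tasks have cooldown at least $mD$. These facts give the size bounds in the proposition.

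### B.3 Locking to the wall

A task's *request* is the step at which it becomes ready. It is served at the first step from then on that its predecessors leave free.

**Lemma 2 (Locking).** *Let $E_f$ be the first position that the predecessors of a task leave free in frame $f$. Suppose that, from some frame on, $E_f\ge r$ and $|E_f-E_{f'}|\le r$. Suppose also that position $L-1$ is free and every busy run after $E_f$ is shorter than $r$. If the task has cooldown $\pi L-r$, then after $O(\pi L)$ frames it is served exactly at $E_f$ in every $\pi$-th frame.*

*Proof.* A request at position $y>E_f$ waits fewer than $r$ steps. The next request comes $\pi$ frames later at a position in $[y-r,y)$, which is nonnegative. Hence one of the first $L$ requests has position at most $E_f$ and is served at $E_f$. The next request has position $E_f-r\in[0,E_{f+\pi}]$, so this behavior persists. □

With $r=1$, the lemma places the first $\sigma$ tasks at positions $0,\dots,\sigma-1$. We now proceed down the list and prove that, after polynomially many frames, the following properties hold.

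- **(S1)** Each wall task is served once per frame, and clock $i$ once every $\pi_i$ frames, at the first position left free by its predecessors.
- **(S2)** In each frame, each special task is served once for each of its marks below $L$, within $mn$ of that mark, and at no other position. The only exception is that the last task may miss its mark $L-1$.

Assume these properties for the predecessors of a task. Their special services lie within $3mn$ of their sites, so services at different sites cannot interact.

**Wall tasks and clocks.** Let $V_f(y)$ count the special services before position $y$. Let $\delta'_f$ count the preceding clocks present in frame $f$. By (S1),

$$E_f=\#\{\text{preceding wall tasks}\}+\delta'_f+V_f(E_f).$$

By (S2), $|V_f(y)-V_{f'}(y)|\le n$ and $V_f(y+r)-V_f(y)\le n+r/2$ for $r\ge0$. Hence a difference $r=E_f-E_{f'}\ge0$ satisfies $r\le k+2n+r/2$, which gives $r\le\sigma$. Busy runs after $E_f$ have length at most $n<\sigma$. Lemma 2 proves (S1).

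**Starting positions.** Consider a special task to which (3) applies. By Lemma 1, the special services before $e+\delta'_f$ are exactly those with marks below $e$. For a latch task, this also uses the fact shown below that its wires are never served before $e+\delta'_f$ at the target site.

All preceding wall tasks and present clocks lie before $E_f$. If $E_f<e+\delta'_f$, equation (3) would make every position below $e+\delta'_f$ busy, including $E_f$. This is impossible. Thus all these positions are busy, and by (3) they contain all preceding wall tasks and present clocks.

For a lane or wire, Lemma 1 now gives $E_f=e+\delta'_f$. Its cooldown is less than $E_f$, so it is served at $E_f$ regardless of its past. The lane of a latch is likewise served at the first free position.

### B.4 Signals, gates, and latches

Let $\delta_f\le k$ count all clocks present in frame $f$. The *displacement* of a service is its position minus its mark minus $\delta_f$. An unhurried lane or wire keeps its displacement between the meetings listed in Lemma 1.

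The *signal* $(i,o)$ is 1 when lane $i$ has displacement $o$ after column $b_i+2$.

**Inputs.** Lane $i\le k$ starts late by the number of present clocks among $1,\dots,i-1$ and meets no predecessor. Its displacement is therefore minus the number of present clocks among $i,\dots,k$.

Once all clocks are locked, the Chinese remainder theorem gives a counter $v_f$ such that clock $i$ is present exactly when $\pi_i\mid v_f$. The signals of these lanes are the inputs of B.1. We use $(1,2)$ as the constant 0.

**Wires.** A wire starts with displacement 0. At its read mark it is delayed by one step exactly when its signal is 1. Wire $j$ carrying the value $x$ therefore requests offset $j-1+x$ at its target site. Here and below, offsets are measured from the site plus $\delta_f$.

**Gates.** The lane starts with displacement 0 and meets wires carrying $x_1$ and $x_2$. If $x_1=1$, offset 0 is free at both sites. If $x_1=0$, the lane moves to displacement 1, and then to 2 exactly when $x_2=0$. Thus $(i,2)=\mathrm{NOR}(x_1,x_2)$ and $(i,0)=x_1$.

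**Sensors.** A sensor is a gate with inputs $(0,0)$ whose first wire is flexible. It fires when its signal $(i,0)$ is 1. Without hurrying it never fires.

A hurried wire reaches its read site at offset 1 or 2, where lane 1 never appears. If it is hurried on either of its first two moves, it reaches its target at a negative offset, and the sensor fires. Its displacement always lies in $[-m-1,0]$.

**Latches.** Wire 1 carries $x$, wire $3k+1$ carries $y$, and all other wires carry 0. Their requested offsets are $x$, $3k+y$, and $\{1,\dots,5k\}\setminus\{3k\}$. A step is busy whenever a request is pending. The wires therefore occupy all of $\{0,\dots,5k+1\}$ except one *hole*.

| Inputs | Hole |
|---|---|
| $x=0,\ y=0$ | $5k+1$ |
| $x=0,\ y=1$ | $3k$ |
| $x=1$ | $0$ |

All earlier positions in the frame are busy, and offset $5k+2$ is free. Beyond it, busy runs have length at most 2. As in Lemma 2, the requests of the latch task move backward until one has offset at most $5k+2$. That request is served at the hole or at $5k+2$.

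Define $u_f=0$ if the task is served at offset $0$ or $3k$, and $u_f=1$ if it is served at $5k+1$ or $5k+2$. Its next request has offset smaller by
$$4k+\delta_{f+1}-\delta_f\in[3k,5k].$$

From state 0, the request has offset at most 0, so the task takes the hole. From state 1, the request has offset in $[1,2k+2]\subseteq[1,3k]$. The task then takes the hole unless the hole is 0, in which case it takes $5k+2$. This is the update (2).

The lane takes whichever of the hole and $5k+2$ remains. Its displacement is 0 exactly when $x_f\wedge u_f=1$, which is the output in (2).

In all cases, services lie within $mn$ of their marks. This proves (S2) and completes the induction.

### B.5 Completing the proof

The tasks implement the circuit after polynomially many frames, and the circuit settles after $2\Pi+n^{O(1)}$ more. The total is below $n^{3n}$ for large $n$.

The next-to-last gate provides both $u$ and $\neg u$. The two systems thus have the same parameters and differ only in the last block and its padding.

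All positions in a settled frame are determined by $v_f$, the latch states, and the hurrying decisions. Properties 1 and 2 now follow from B.1.

The last lane has displacement 0 when $z=1$ and displacement 2 otherwise. It is served at its mark $L-1$ exactly when $z=1$ and $\delta_f=0$. Otherwise that request falls in the next wall, and the frame has one service fewer. All other service counts are independent of $u$. The fraction of frames with $\delta_f=0$ is

$$\prod_{i=1}^k\Big(1-\frac1{\pi_i}\Big)\ge\prod_{i=1}^k\frac{i}{i+1}\ge\frac1n .$$

This proves property 3. ∎

## C Realizing a cooldown system with refresh indices

Fix $\mathcal S_s$. From now on $n$ is sufficiently large, and $o(1)$ refers to $n\to\infty$.

**Index bands.** Each task becomes a source. For group $j$ with cooldown $d$, put $H=3d$. Let $\bar H$ be the largest such value, and set

$$\kappa=\lceil3\ln\bar H\rceil,\qquad K=40n\kappa,\qquad K_j=K+j\kappa\le1.1K .$$

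The *bands* $\mathcal I_j=[\,1+e^{-K_j}/\bar H,\ 1+\bar He^{-K_j}\,]$ are disjoint, decrease with $j$, and lie below $1.1$. Also, $K=O(n\log n)$, and $e^{K/100}$ eventually exceeds every fixed polynomial in $n$.

**Lemma 3 (Index bands).** *Let a source have $|pH-K_j|\le1$. Suppose its index satisfies $W(h-1)\le1\le W(h)$ for some $h\in\{H-4,H-1\}$. Then its index lies in $\mathcal I_j$ at all ages above $h$, and so does its ceiling.*

*Proof.* Since $H\ge n^7$, we have $e^{-K_j-2}\le q^a\le e^{-K_j+2}$ for $H-5\le a\le H$. From $W(h)\ge1$ we get $g\ge p$, so (1) gives

$$W(h+1)-1\ge p^2(h+1)q^h\ge e^{-K_j}/H .$$

From $W(h-1)\le1$ we get $g/p\le[1-(K_j+2)e^{2-K_j}]^{-1}\le1+He^{-K_j}$. □

Give the sources in group $j$ the rate $(K_j+\theta_j)/H$. Choose $\theta_j\in[0,1)$ among the multiples of $1/(4n)$ so that different groups have different rates. These rates have polynomial denominators, so their differences are at least inverse polynomial.

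Choose the weight so that $W(H-1)=1$. The index is then at most 1 before age $H$ and lies in $\mathcal I_j$ from age $H$ on. Each weight is at most $2p\le K/d$, so the total task weight satisfies
$$\Gamma\le5K/n^2=o(1).$$

**Two additional sources.** Add source 1 with $(g,p)=(\frac{10}9,\frac9{10})$ and source 2 with $(g,p)=(\frac9{10},\frac12)$, so $N=M+2$. Source 1 has indices $1$ and $1.2$ at ages 1 and 2, and its ceiling is below $1.235$. Source 2 has indices $0.9$ and $1.2375$ at ages 2 and 3.

After at most three slots, WIRS therefore visits source 2 in exactly every third slot and source 1 in the following slot. In the remaining *open* slot, source 1 has index 1. The open slot goes to the highest-priority group with a source of age at least its $H$, or else to source 1.

The open slots thus follow $\mathcal S_s$. After its first visit in an open slot, a task's age at open slots is three times its age in $\mathcal S_s$.

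**A nearby false rate.** Fix one of the two flexible tasks. Let $p$ be its rate and $j$ its group. At this rate, $W(H-4;p)<1$. At the rate $(K_j-1)/H$, its index at age $H-4$ is at least
$$\frac{K_j}{K_j-1}\big(1-K_je^{2-K_j}\big)>1 .$$

Between these rates, the increment from age $H-5$ to $H-4$ is at least $e^{-K_j}/H$, and the derivative in the rate is polynomially bounded. Polynomially many bisection steps therefore find $p'<p$ with
$$W(H-5;p')\le1\le W(H-4;p').$$

By Lemma 3, including $p'$ in the plausible set keeps the index at most 1 at age $H-6$ and puts it in $\mathcal I_j$ from age $H-3$ on. This is exactly hurrying. The bounds $g/p\ge1$ and $g/p'\le1+\bar He^{-K}$ give

$$p-p'\le\bar He^{-K}. \tag{4}$$

The grid consists of all true rates and $p'$. The choices of $s$ and of the flexible task give the four instances. All parameters have polynomially many bits and are computable in polynomial time. The total weight is $\frac{10}9+\frac9{10}+\Gamma<3$.

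**Capacity.** Take one level $c>1$ below all bands. Over the full grid, source 1 has index at most 1 at age 1, and source 2 has index at most $0.972$ at age 2. A task has $1/\tau(c)\le g$, because $W(h;p)\le gh$. Hence every $\Lambda_i\le\frac56+\Gamma\le\frac67$.

Take $H_1=2$, $H_2=3$, and $H_i=H$ for tasks. The instance is certified, with age bound at most $3n^6M+7N\le N^2$.

**Cycle means.** Within a group, WIRS visits the oldest source, so the visits rotate among its members. The slots used by a group therefore determine its inter-visit intervals. By Proposition 1, the mean of a cycle depends only on $u$. If $\Phi$ is true, all cycles have the same mean.

If $\Phi$ is false, both values of $u$ occur on cycles. To obtain either value, hurry the corresponding task in $\mathcal S_s$ for long enough, and start WIRS from the resulting ages.

It remains to compare the two means. Each task visit makes source 1 miss two consecutive slots instead of one, which adds $\frac{10}9(1-0.1^2)=1.1$ to its cost. Over an inter-visit interval of length $h\ge H$, the task itself costs

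$$gh-\frac gp(1-q^h),\qquad\text{where}\quad 1\le W(h)\le\frac gp(1-q^h)\le1+\bar He^{-K}.$$

A cycle with $r$ task visits per slot thus has mean within $\bar He^{-K}$ of $\rho_0+r/10$, where $\rho_0$ does not depend on the cycle. By property 3,

$$\rho_{u\ne s}-\rho_{u=s}\ \ge\ \frac1{30nL}-2\bar He^{-K}\ \ge\ 2N^{-2}. \tag{5}$$

## D Proof of the learning separation

Put $t_0=\lceil e^K\rceil$ and $t_1=\lceil e^{1.5K}\rceil$.

**Lemma 4 (Two learning time scales).** *With probability $1-o(1)$, the following holds for all $t\ge t_1$. The chosen flexible source has $\{p\}\subseteq\mathcal C(t)\subseteq\{p,p'\}$, and every other source has $\mathcal C_i(t)=\{p_i\}$. Moreover, $p'\in\mathcal C(t)$ throughout $[t_1,2t_1]$.*

*Proof.* **Step 1. True rates remain plausible.** Excluding a true rate at a time $t\ge t_0$ requires some likelihood-ratio martingale to exceed $t_0$. By Ville's inequality, this has probability at most $N|\mathcal G|/t_0=o(1)$. Let $E$ be the complementary event.

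**Step 2. Many intervals are short.** On $E$, after time $t_0$, a source of age at least $H_i$ waits only while sources with index above $c$ are visited. In $w$ consecutive waiting slots, sources 1 and 2 supply at most $5w/6+2$ such visits, so tasks supply at least $w/6-2$. In any $t$ consecutive slots, tasks supply at most $N+\Gamma t$ such visits in total. In particular, source $i$ is visited at least once every $N^2$ slots.

Call an inter-visit interval *short* if its length is at most $1.1H_i+24$. Any other interval has a wait $w\ge24$ and length at most $11w$, and its wait contains at least $w/12$ of these task visits. The intervals in $[t_0,t)$ that are not short therefore have total length at most $132(N+\Gamma t)$. For $t\ge t_1$, it follows that every source has at least $t/(2N^2)$ observations from short intervals before time $t$.

**Step 3. Distant false rates are excluded.** Consider a source $i$ and a false rate $\tilde p=1-\tilde q$, other than the chosen source with $p'$. Then $|p_i-\tilde p|$ is at least inverse polynomial. The affinity $\sum_y\sqrt{P_{p_i}(y)P_{\tilde p}(y)}$ of one observation at age $h$ is at most

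$$1-\tfrac12\big(q_i^{h/2}-\tilde q^{\,h/2}\big)^2\le1-\tfrac18q_i^h(p_i-\tilde p)^2 .$$

For a short interval, $q_i^h\ge e^{-1.25K}$, so the affinity is at most $1-e^{-1.3K}$.

The square root of the likelihood ratio of $\tilde p$ to $p_i$, divided by the product of the affinities, is a nonnegative martingale with mean one. A plausible rate has likelihood ratio at least $t^{-\alpha}$. Markov's inequality and Step 2 give

$$\mathbb P\big(E,\ \tilde p\in\mathcal C_i(t)\big)\le t^{\alpha/2}\exp\!\Big(-\frac{te^{-1.3K}}{2N^2}\Big).$$

The sum over sources, false rates, and $t\ge t_1$ is $o(1)$.

**Step 4. The nearby rate survives.** Let $X_t$ be the likelihood ratio of $p$ to $p'$ for the chosen source, and put $q'=1-p'$. An observation at age $h$ multiplies its conditional mean by

$$1+\frac{(q'^h-q^h)^2}{q'^h(1-q'^h)}\le1+\frac{(p-p')^2h^2q'^{\,h-2}}{p'}\le1+e^{-1.9K}.$$

The last step uses (4) and $h^2q'^h\le1/p'^2$. Thus $X_t$ is a nonnegative submartingale with $\mathbb EX_{2t_1}\le2$. By Doob's inequality, it stays below $t_1$ until time $2t_1$ with probability $1-o(1)$.

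On the event of Step 3, the likelihood is maximized at $p$ or $p'$ for all $t\ge t_1$. The bound on $X_t$ then keeps $p'$ plausible throughout $[t_1,2t_1]$. □

**Proof of Theorem 2.** Appendix C and (F3) prove everything except the claim of linear excess. Let $\Phi$ be false.

Started from zero ages, WIRS settles at some memory value $u^*$. This value is the same in all four instances. Indeed, WIRS ignores the grid, the open slots are the same, and tasks after the memory task cannot affect it.

Choose the instance with $s=u^*$ and flexible task $1-u^*$. WIRS then attains the smaller cycle mean.

On the event of Lemma 4, the learner's open slots follow $\mathcal S_s$ from at most $2N^2$ slots after $t_1$. Only task $1-u^*$ is hurried, and it is hurried at every opportunity until time $2t_1$. Since $t_1$ is much larger than $3Ln^{3n}$, Proposition 1 shows that the memory bit becomes $1-u^*$ and keeps this value forever.

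By (F2), the learner almost surely follows WIRS eventually, so its average age-based cost converges to one of the two cycle means. The limit is the larger mean with probability at least $1/2$. Bounded convergence and (5) give $\lim_TR_T/T\ge N^{-2}$. ∎

**Proof of Corollary 1.** Deciding quantified Boolean formulas is PSPACE-complete (Stockmeyer & Meyer, 1973). Any one of the four instances gives the hardness in part 1.

For membership, enumerate the age vectors with entries at most $N^2$. From each, run WIRS for at most $N^{2N}$ slots, stopping if an age exceeds $N^2$. If the vector recurs, compute the cycle mean and compare it with the first mean found. By (F2), this examines every cycle. Indices and stage costs are rationals with a common denominator of polynomial length, so polynomial space suffices.

For parts 2 and 3, apply the decision procedure or test to all four instances. By Theorem 2, all four are accepted exactly when $\Phi$ is true. ∎
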